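# A Short Proof of the Error and Rate Guarantees for Unbiased Quantization of the $L_1$ Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Suresh Babu, Kumar and Vatedka (2025), which bounds the error and determines the asymptotic rate of their scheme for distributed mean estimation. The main simplification is in the rate. After a rescaling, the codebook size becomes a weighted overlap of two binomial distributions with a common mode. Both bounds on the rate follow without Stirling's formula, entropy estimates for binomial coefficients, or an optimization step. The error bound comes from a telescoping sum. We also correct a rounding slip in the printed statement of the theorem.

## 1 INTRODUCTION

Unbiased quantizers are useful for averaging vectors over rate-limited links, because independent errors with zero mean cancel in the average. In distributed mean estimation (DME), see Suresh et al. (2017), a server estimates the average of $n$ vectors in $\mathbb R^d$ from one short message about each.

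Suresh Babu et al. (2025) proposed a scheme for DME that needs no shared randomness. Each user scales its vector to have $L_1$ norm $m$ and rounds it at random to an integer vector with the same norm. Their main result, Theorem 5.1 of that paper, bounds the normalized error by $1/(4n\beta^2)$, where $\beta$ plays the role of $m/d$. It also gives the limiting number of bits per dimension.

The contributions of this paper are the following.

- We prove the rate formula from the binomial theorem and one ratio test (Lemma 5.2). The argument gives explicit upper and lower bounds for every $m$ and $d$.
- We obtain the error bound by writing the rounding rule as a difference of two floors (Lemma 5.1). This is a streamlined form of a classical sampling argument.
- The printed theorem takes $m=\lfloor\beta d\rfloor$, and its error bound can fail when $\beta d$ is not an integer. We prove the correct bound for all $m$ and $d$. For every $\beta$ and all large $d$, we also decide whether the printed inequality holds (Proposition 5.1).

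No result from the source paper is used in the proofs.

## 2 PRIOR WORKS

The codebook of the scheme is that of the pyramid vector quantizer of Fischer (1986), indexed by the enumerative method of Cover (1973). The rounding rule is systematic sampling, see Madow (1949) and Barnes et al. (2024). It is well known that this rule is unbiased and sends each coordinate to an adjacent integer, see Gerber et al. (2019). Suresh Babu et al. (2025) verify unbiasedness by a case analysis on intervals, and then bound the error by two successive maximizations.

The longest part of their proof concerns the size of the codebook, which is a sum of products of binomial coefficients. They locate the largest summand, bound it on both sides by Stirling's formula, and take limits at the two integers adjacent to the maximizer. The method of types shortens this route. There one proves entropy bounds for binomial coefficients (Cover and Thomas, 2006, Theorem 11.1.3) and applies them to every summand. One then passes from a discrete maximum to a continuous one, and finds the latter by differentiation.

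The same counting problem arises for Delannoy numbers. Pemantle and Wilson (2002) derive their asymptotics from a bivariate generating function. Kosz et al. (2026) count lattice points in $L_1$ balls and spheres up to universal constants by the saddle point method. These results are sharper than Lemma 5.2, and they rely on complex analysis.

We borrow two standard ideas. The first is to count a set using a distribution that gives all its elements equal weight, as in Barvinok and Hartigan (2010). The second is that the largest of $N$ probabilities summing to one is at least $1/N$, which underlies the textbook entropy bound. Our observation is that the second idea applies directly to the codebook, because two distributions peak at the same index. The remaining steps of the method of types are then unnecessary. We are not aware of an earlier derivation of the rate along these lines. Table 1 compares the approaches.

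**Table 1:** Ingredients used to find the growth rate of the lattice point count.

| Approach | Ingredients |
|---|---|
| Suresh Babu et al. (2025) | Ratio test, two-sided Stirling bounds, limits at rounded maximizers |
| Method of types | Entropy bounds, passage to a continuous maximum, differentiation |
| Pemantle and Wilson (2002) | Bivariate singularity analysis |
| Kosz et al. (2026) | Cauchy integral, saddle point estimates |
| This work | Binomial theorem, ratio test |

## 3 NOTATION

We write $[d]=\{1,\dots,d\}$ and $\{t\}=t-\lfloor t\rfloor$. The binary entropy is $h_2(t)=-t\log_2t-(1-t)\log_2(1-t)$. For $\beta>0$, let

$$
\rho(\beta)=\beta+1-\sqrt{\beta^2+1},\qquad
\Phi(\beta)=\rho(\beta)+h_2(\rho(\beta))+\beta\,h_2\!\left(\frac{\rho(\beta)}{\beta}\right).
$$

Since $\max\{1,\beta\}<\sqrt{\beta^2+1}<\beta+1$, we have $0<\rho(\beta)<\min\{1,\beta\}$. Hence $\Phi$ is well defined and continuous.

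Let $f(m,d)$ be the number of $k\in\mathbb Z^d$ with $\|k\|_1=m$. The corresponding vectors $k/m$ are called generalized $m$-types.

## 4 COMMUNICATION-CONSTRAINED DISTRIBUTED MEAN ESTIMATION

User $\ell\in[n]$ holds $x(\ell)\in\mathbb R^d$ and sends the server one real number and $dR$ bits. We call $R$ the rate. The users randomize privately and independently. The server decodes an estimate $\hat x(\ell)$ of each vector, and estimates $\mu=\frac1n\sum_\ell x(\ell)$ by $\hat\mu=\frac1n\sum_\ell\hat x(\ell)$. The normalized mean squared error is

$$
\mathrm{NMSE}=\sup\frac{\mathbb E\|\hat\mu-\mu\|_2^2}{\frac1n\sum_{\ell}\|x(\ell)\|_2^2},
$$

where the supremum is over inputs in the unit $L_2$ ball that are not all zero.

The scheme of Suresh Babu et al. (2025), with its subroutines merged, is as follows.

> **Algorithm 1** (parameter: a positive integer $m$).
>
> *Encoder*, on input $x\ne0$:
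>
> 1. Set $\alpha=\|x\|_1$, $z_i=m|x_i|/\alpha$, $t_0=0$ and $t_i=\{z_1\}+\dots+\{z_i\}$.
> 2. Draw $U$ uniformly from $[0,1]$. Set $a_i=1$ if $\lfloor t_i-U\rfloor=\lfloor t_{i-1}-U\rfloor+1$, and $a_i=0$ otherwise.
> 3. Set $k_i=\operatorname{sgn}(x_i)(\lfloor z_i\rfloor+a_i)$.
> 4. Send $\alpha$ and the lexicographic rank of $k$ among the integer vectors of $L_1$ norm $m$.
>
> *Decoder:* recover $k$ from its rank and output $\hat x=\alpha k/m$.

A user with $x=0$ sends $\alpha=0$ and any rank, and incurs no error.

## 5 MAIN RESULT AND PROOF

**Theorem 5.1.** *For all positive integers $n,d,m$, Algorithm 1 is unbiased and*

$$
\mathrm{NMSE}\le\frac{1}{4n\,(m/d)^2}.
$$

*For every $\beta>0$, if $d\to\infty$ and $m/d\to\beta$, then*

$$
R\longrightarrow\Phi(\beta)=\rho(\beta)+h_2(\rho(\beta))+\beta\,h_2\!\left(\frac{\rho(\beta)}{\beta}\right).
$$

The first bound is the bound $1/(4n\beta^2)$ of the source paper, which obtains it from its Theorem 5.4 with $\beta=m/d$. The limit covers both $m=\lfloor\beta d\rfloor$ and $m=\lceil\beta d\rceil$. For any prescribed $\beta>0$, the latter choice gives $\mathrm{NMSE}\le1/(4n\beta^2)$ in every dimension, with limiting rate $\Phi(\beta)$. Section 5.4 treats the error under the former choice.

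The next three subsections contain the whole proof.

### 5.1 Unbiased Quantization of the $L_1$ Ball

**Lemma 5.1.** *In Algorithm 1, $\mathbb E a_i=\{z_i\}$ for every $i$, and $\|k\|_1=m$.*

*Proof.* Since $0\le t_i-t_{i-1}<1$, step 2 says that

$$
a_i=\lfloor t_i-U\rfloor-\lfloor t_{i-1}-U\rfloor. \tag{1}
$$

For real $t$, the variable $\lfloor t-U\rfloor$ equals $\lfloor t\rfloor$ with probability $\{t\}$ and $\lfloor t\rfloor-1$ otherwise, so its mean is $t-1$. Thus $\mathbb Ea_i=t_i-t_{i-1}=\{z_i\}$.

The number $t_d=m-\sum_i\lfloor z_i\rfloor$ is an integer, so (1) telescopes to $\sum_ia_i=t_d$. As $z_i=a_i=0$ whenever $x_i=0$, we get $\|k\|_1=\sum_i(\lfloor z_i\rfloor+a_i)=m$. $\square$

Step 4 is therefore well defined, and $dR=\lceil\log_2f(m,d)\rceil$.

### 5.2 Enumeration of Types and Communication Rate

**Lemma 5.2.** *Let $m,d\ge1$, and put $p=\rho(m/d)$ and $q=dp/m$. Then*

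$$
\frac{pq}{dm}\ \le\ f(m,d)\,2^{-d\,\Phi(m/d)}\ \le\ 1 .
$$

*Proof.* We have $0<p,q<1$. Put $s=dp=mq=d+m-\sqrt{d^2+m^2}$. Expanding $(d+m-s)^2=d^2+m^2$ gives $s^2=2(d-s)(m-s)$, that is, $pq=2(1-p)(1-q)$. Therefore

$$
w=2^{-j}\,p^j(1-p)^{d-j}\,q^j(1-q)^{m-j}
$$

does not depend on the real number $j$. Taking $j=s$ shows that $-\log_2w=s+d\,h_2(p)+m\,h_2(q)=d\,\Phi(m/d)$.

By the binomial theorem,

$$
u_j=\binom{d-1}{j-1}p^{j-1}(1-p)^{d-j}
\quad\text{and}\quad
v_j=\binom{m-1}{j-1}q^{j-1}(1-q)^{m-j}
$$

are probability distributions on $[d]$ and $[m]$. Their consecutive ratios are

$$
\frac{u_{j+1}}{u_j}=\frac{d/j-1}{d/s-1},\qquad
\frac{v_{j+1}}{v_j}=\frac{m/j-1}{m/s-1},
$$

and each exceeds $1$ exactly when $j<s$. So both distributions are largest at $J=\lceil s\rceil$, whence $u_J\ge1/d$ and $v_J\ge1/m$.

Exactly $2^j\binom dj\binom{m-1}{j-1}$ integer vectors of norm $m$ have $j$ nonzero entries: choose the support, the signs, and a composition of $m$ into $j$ positive parts. Multiplying by $w$ and summing over $1\le j\le\min\{d,m\}$ gives

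$$
f(m,d)\,w\;=\;\sum_j\binom djp^j(1-p)^{d-j}\,q\,v_j\;=\;pq\sum_j\frac dj\,u_jv_j .
$$

The middle expression is at most $\sum_jv_j\le1$. The last is at least $pq\,u_Jv_J\ge pq/(dm)$. $\square$

Taking logarithms,

$$
\Phi(m/d)-\frac1d\log_2\frac{dm}{pq}\ \le\ R\ \le\ \Phi(m/d)+\frac1d .
$$

If $d\to\infty$ and $m/d\to\beta>0$, then $p$ and $q$ have positive limits, and both sides tend to $\Phi(\beta)$. This proves the rate statement.

### 5.3 MSE of Algorithm 1

For $x\neq0$ we have

$$
\hat x_i-x_i=\operatorname{sgn}(x_i)\,\frac{\|x\|_1}{m}\,\bigl(a_i-\{z_i\}\bigr).
$$

By Lemma 5.1, $a_i$ is a Bernoulli variable with mean $\{z_i\}$. Hence $\mathbb E\hat x=x$. A Bernoulli variance is at most $1/4$, and $\|x\|_1^2\le d\|x\|_2^2$ by Cauchy–Schwarz, so

$$
\mathbb E\|\hat x-x\|_2^2=\frac{\|x\|_1^2}{m^2}\sum_{i=1}^d\{z_i\}(1-\{z_i\})\le\frac{d^2}{4m^2}\|x\|_2^2. \tag{2}
$$

The errors of different users are independent and have mean zero. Therefore

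$$
\mathbb E\|\hat\mu-\mu\|_2^2=\frac1{n^2}\sum_{\ell=1}^n\mathbb E\|\hat x(\ell)-x(\ell)\|_2^2\le\frac{d^2}{4nm^2}\cdot\frac1n\sum_{\ell=1}^n\|x(\ell)\|_2^2 . \tag{3}
$$

This completes the proof of Theorem 5.1. $\square$

### 5.4 Rounding $\beta d$ Down

The inequality $\mathrm{NMSE}\le1/(4n\beta^2)$ is false in general for $m=\lfloor\beta d\rfloor$. Take $\beta=1/2$ and $d=3$, so that $m=1$, and give every user the vector $(1,1,1)/\sqrt3$. The equalities in (2) and (3) give normalized error $2/n$, whereas $1/(4n\beta^2)=1/n$.

Theorem 5.1 shows that, for fixed $\beta$, rounding down costs at most a factor $1+O(1/d)$. In high dimension there is in fact only one family of exceptions.

**Proposition 5.1.** *Let $\beta>0$ and $m=\lfloor\beta d\rfloor$, and let $\delta$ be the distance from $\beta$ to $\mathbb Z+\frac12$.*

1. *If $\delta>0$, then $\mathrm{NMSE}\le1/(4n\beta^2)$ for all $d\ge(4\beta^2+1)/(2\beta\delta^2)$.*
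2. *If $\delta=0$, this inequality holds for every even $d$ and fails for every odd $d>2\beta$.*

The proposition is not needed for Theorem 5.1. It is proved in the supplementary material.

## References

Barnes, L., Cameron, S., Chow, T., Cohen, E., Frankston, K., Howard, B., Kochman, F., Scheinerman, D., and VanderKam, J. (2024). Efficient unbiased sparsification. arXiv:2402.14925.

Barvinok, A. and Hartigan, J. A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 45(2):252–289.

Cover, T. M. (1973). Enumerative source encoding. *IEEE Transactions on Information Theory*, 19(1):73–77.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Fischer, T. R. (1986). A pyramid vector quantizer. *IEEE Transactions on Information Theory*, 32(4):568–583.

Gerber, M., Chopin, N., and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Annals of Statistics*, 47(4):2236–2260.

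Kosz, D., Niksiński, J., and Wróbel, B. (2026). Uniform estimates for Delannoy numbers and dimension-free estimates for discrete maximal functions over cross-polytopes. arXiv:2604.15844.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3):333–354.

Pemantle, R. and Wilson, M. C. (2002). Asymptotics of multivariate sequences I: Smooth points of the singular variety. *Journal of Combinatorial Theory, Series A*, 97(1):129–161.

Suresh, A. T., Yu, F. X., Kumar, S., and McMahan, H. B. (2017). Distributed mean estimation with limited communication. In *ICML*, PMLR 70:3329–3337.

Suresh Babu, N., Kumar, R., and Vatedka, S. (2025). Unbiased quantization of the $L_1$ ball for communication-efficient distributed mean estimation. In *AISTATS*, PMLR 258:1270–1278.

## 6 SUPPLEMENTARY MATERIAL

### 6.1 Note on Computing the Rank

Theorem 5.1 uses only the fact that a rank determines its vector. For completeness, we check that Algorithms 3 and 4 of Suresh Babu et al. (2025) compute the rank and its inverse.

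Fix $k$ and $j<d$. The integer vectors of norm $m$ that begin with $(k_1,\dots,k_{j-1},l)$ form a consecutive block in lexicographic order, of size $f\bigl(m-\sum_{i<j}|k_i|-|l|,\,d-j\bigr)$. The predecessors of $k$ are the members of the blocks with $j<d$ and $l<k_j$, together with $(k_1,\dots,k_{d-1},-k_d)$ if $k_d>0$. Their Algorithm 3 adds these counts. Their Algorithm 4 subtracts the block sizes in the same order to find $k_1,\dots,k_{d-1}$, and reads the sign of $k_d$ from the remainder.

### 6.2 Proof of Proposition 5.1

Let $e_i=|\{z_i\}-\frac12|$, which is the distance from $z_i$ to $\mathbb Z+\frac12$. The equality in (2) can be written as

$$
\frac{\mathbb E\|\hat x-x\|_2^2}{\|x\|_2^2}=\frac{\sum_i(1-4e_i^2)}{4\sum_iz_i^2}. \tag{4}
$$

*Part 1.* The hypothesis implies $m\ge1$, since $\delta\le\frac12$. By the triangle inequality and Cauchy–Schwarz,

$$
\delta^2\le\bigl(|z_i-\beta|+e_i\bigr)^2\le\Bigl(\beta^2+\frac14\Bigr)\left(\frac{(z_i-\beta)^2}{\beta^2}+4e_i^2\right).
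$$

Consequently,

$$
\frac{z_i^2}{\beta^2}-(1-4e_i^2)=\frac{2(z_i-\beta)}{\beta}+\frac{(z_i-\beta)^2}{\beta^2}+4e_i^2\ \ge\ \frac{2(z_i-\beta)}{\beta}+\frac{4\delta^2}{4\beta^2+1}.
$$

Sum over $i$ and use $\sum_i(z_i-\beta)=m-\beta d>-1$. The total is at least $-2/\beta+4d\delta^2/(4\beta^2+1)\ge0$. So (4) is at most $1/(4\beta^2)$, and the equality in (3) gives the claim.

*Part 2.* If $d$ is even, then $m=\beta d$ and Theorem 5.1 applies. If $d>2\beta$ is odd, then $m=\beta d-\frac12\ge1$. Give every user the vector $(1,\dots,1)/\sqrt d$, and put $\varepsilon=1/(2\beta d)$. Then $z_i=\beta(1-\varepsilon)$, $e_i=1/(2d)$ and $d^{-2}<\varepsilon<1$. By (4) and the equality in (3), the normalized error is

$$
\frac{1}{4n\beta^2}\cdot\frac{1-d^{-2}}{(1-\varepsilon)^2}>\frac1{4n\beta^2}. \qquad\square
$$
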